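\documentclass[aps,pra,twocolumn,notitlepage,nofootinbib]{revtex4-2}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newenvironment{proofsketch}{\paragraph*{Proof Sketch:}}{\hfill$\square$}

\newcommand{\II}{\mathbb{I}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{A Short Proof of the Gaussian Moment Theorem for Node Weights in Gaussian Boson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short, elementary proof of the theorem of Chen, Massouli\'e, and Towsley that the node weights of Gaussian Boson Sampling (GBS), on a random bipartite graph with a planted biclique, have asymptotically Gaussian joint moments.
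We show that on a graph with $n+n$ nodes, the weight of a node is an affine function of its degree and of the total number of edges, up to an error of $O(1/n)$ in $L^r$ for every fixed $r$.
The theorem then reduces to a statement about sums of independent variables.
The error bound rests on a symmetry argument, and needs no Poisson approximation, no coupling, and no classification of overlap patterns.
The same argument gives a convergence rate of $O(n^{-1/2})$ and determines the weight bias of planted nodes throughout the conjectured hard regime.
\end{abstract}

\maketitle

\section{Introduction}

The \emph{planted biclique problem}~\cite{feldman} asks one to detect a complete $K\times K$ subgraph hidden in a random bipartite graph with $n$ nodes on each side.
It is the bipartite form of the \emph{planted clique problem}~\cite{jerrum}, which can be solved in polynomial time when $K=\Omega(\sqrt n)$~\cite{alon} and for which no efficient algorithm is known when $\log n\ll K\ll\sqrt n$.

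\emph{Gaussian Boson Sampling (GBS)}~\cite{hamilton} can be programmed to return subgraphs with probability proportional to their squared number of perfect matchings~\cite{bradler,arrazola}, which makes it a candidate for finding such structures.
Chen, Massouli\'e, and Towsley~\cite{cmt} tested this idea on the \emph{weight} of a node, a rescaling of the probability that the node occurs in a sample.
Their main result~\cite[Theorem~3]{cmt} states that the joint moments of the centered and rescaled weights asymptotically obey Wick's formula, with an explicit covariance.
It identifies the noise against which the planted signal has to be measured.

Their proof, the only one we are aware of, evaluates each joint moment directly.
It uses a multivariate Poisson approximation for intersections of random sets, the Stein--Chen method, and a two-phase edge-switching coupling.
It discards two families of overlap patterns and then bounds the remaining one from above and from below.
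The final formula is simple, which suggests a question: \emph{Is there a sum of independent variables behind it?}

We show that there is, by subtracting the linear part of the weight \emph{before} taking moments.
This is the projection method of Hoeffding and H\'ajek~\cite{hoeffding,hajek}.
It has been applied to subgraph counts by Janson and Nowicki~\cite{jansonnowicki}, to perfect matchings by Janson~\cite{janson}, and to random permanents by Rempa{\l}a and Weso{\l}owski~\cite{rempala}.
Our remainder estimate follows the classical moment bound for degenerate $U$-statistics~\cite[Chapter~5]{serfling}, where a product has mean zero unless each factor shares at least two variables with the others.
From~\cite{cmt} we keep three ideas: writing moments in terms of independent random blocks and bijections, integrating out unshared edges, and using exponential moments of the overlap.
What we add is a projection estimate for squared permanents of growing size (Lemma~\ref{lem:block}), which treats planted and shared edges alike.
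No result of these works is assumed in the proofs.

The argument has three outcomes:
\begin{enumerate}
\item We prove the joint moment theorem of~\cite{cmt} for moments of all orders and arbitrary planted or background nodes, and improve its error term from $o(1)$ to $O(n^{-1/2})$.
\item We obtain the bias formula of~\cite[Proposition~6]{cmt} in a few lines, and extend it from $K=\Theta(\sqrt n)$ to $1\ll K=O(\sqrt n)$.
\item We show that ranking nodes by weight essentially amounts to ranking them by degree.
\end{enumerate}

Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:method} defines the weights and states two lemmas.
Section~\ref{sec:results} contains the results, on which Sections~\ref{sec:discussion} and~\ref{sec:conclusion} comment.
Appendices~\ref{app:overlap}--\ref{app:theorem} give the complete proof of the theorem.

\section{Background and Problem Setup}\label{sec:setup}

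\subsection{Planted Biclique Problem}

Let $V,V'$ be disjoint sets of $n$ nodes each, and let $\cA_0\subseteq V$ and $\cB_0\subseteq V'$ be the planted sets, each of size $K$.
For a pair $e\in V\times V'$, let $\xi_e$ indicate that $e$ is an edge.
We have $\xi_e=1$ on $\cA_0\times\cB_0$, and the other $\xi_e$ are independent $\mathrm{Ber}(p)$ variables.
We condition on the planted sets throughout.\footnote{The weights of nodes in $V$ are unchanged by relabeling $V'$. Their joint law is therefore the same whether $\cB_0$ is fixed or random.}
Put
\begin{equation}
q:=p^{-1}-1,\qquad \eta_e:=\xi_e/p-1 .
\end{equation}
Then $|\eta_e|\le 1/p$.
For a planted pair $\eta_e=q$, and for any other pair $\eta_e$ has mean $0$ and variance $q$.

\subsection{Gaussian Boson Sampling}

Call $\cA\times\cB$ a \emph{block} if $\cA\in\binom Vm$ and $\cB\in\binom{V'}m$.
Ideal GBS, post-selected on collision-free outputs with $2m$ photons, returns a block with probability proportional to $Y(\cA,\cB)^2$~\cite{arrazola}, where
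\begin{equation}
Y(\cA,\cB):=\frac1{p^m m!}\sum_{\sigma\in\mathrm{Bij}(\cA,\cB)}\ \prod_{u\in\cA}\xi_{u\sigma(u)} .
\end{equation}
We assume throughout that $n\to\infty$ with
\begin{equation}\label{eq:regime}
p\in(0,1)\text{ fixed},\quad m=\Theta(\sqrt n),\quad 0\le K=O(\sqrt n),
\end{equation}
and that $n$ is large enough for $2\le m<n$.
This covers the setting of~\cite{cmt}, as well as every $K=o(\sqrt n)$.
Implied constants may depend on $p$, on the constants in~\eqref{eq:regime}, and on parameters declared fixed, but not on the nodes considered.
We write $\|X\|_r:=(\dE|X|^r)^{1/r}$.

\section{Methodology}\label{sec:method}

In this section we define the weights, split $Y^2$ into a linear part and a remainder, and state the two bounds that control the remainder.

\subsection{Definitions of Weights}

Following~\cite{cmt}, the \emph{weight} of $i\in V$ is
\begin{equation}\label{eq:W}
W(i):=\dE_{\cA,\cB}\big[Y(\cA,\cB)^2\big].
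\end{equation}
Here the graph is held fixed and the average is over a random block \emph{rooted at $i$}, that is, a block chosen uniformly subject to $i\in\cA$.

Fix a block, and let $\sigma,\tau\in\mathrm{Bij}(\cA,\cB)$ be independent and uniform.
View them as sets of pairs, and put
\begin{equation}
H:=\sigma\cup\tau,\qquad F:=|\sigma\cap\tau|=2m-|H| .
\end{equation}
For a function $g$ of $(\sigma,\tau)$, write $\langle g\rangle:=\dE_{\sigma,\tau}[p^{-F}g]$.
Since $\xi_e^2=\xi_e=p(1+\eta_e)$,
\begin{equation}\label{eq:Y2}
Y(\cA,\cB)^2=\Big\langle\prod_{e\in H}(1+\eta_e)\Big\rangle .
\end{equation}
Let $\alpha:=\langle1\rangle$ and $\gamma:=\langle|H|\rangle/m$.
By symmetry, each of the $m^2$ pairs $e$ of the block has $\langle\II_{e\in H}\rangle=\gamma/m$.
Expanding the product in~\eqref{eq:Y2} therefore gives
\begin{equation}\label{eq:split}
Y(\cA,\cB)^2=\alpha+\frac\gamma m\sum_{e\in\cA\times\cB}\eta_e+\rho(\cA,\cB),
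\end{equation}
with remainder
\begin{equation}\label{eq:rho}
\rho(\cA,\cB):=\Big\langle\sum_{S\subseteq H,\ |S|\ge2}\ \prod_{e\in S}\eta_e\Big\rangle .
\end{equation}

\subsection{Key Technical Tools}

The first lemma says that random blocks share few nodes with each other and with the planted biclique.

\begin{lemma}[Shared Nodes]\label{lem:overlap}
Fix an integer $r\ge1$ and a real $z\ge1$.
Let $\cA_j\times\cB_j$, $1\le j\le r$, be independent random blocks rooted at $i$.
Let $T$ be the set of nodes lying in at least two of the sets $\cA_j\cup\cB_j$, $0\le j\le r$.
Then $\dE[z^{|T|}]=O(1)$.
\end{lemma}

The second evaluates the two constants in~\eqref{eq:split}, and shows that the remainder stays almost centered when the edges among a few nodes are revealed.

\begin{lemma}[Projection of One Block]\label{lem:block}
\textup{(a)} We have $\alpha=\ee^q+O(1/m)$ and $\gamma=2\ee^q+O(1/m)$.

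\textup{(b)} Fix a block $\cA\times\cB$ and a set of nodes $T$ that contains all planted nodes of $\cA\cup\cB$.
Let $U$ be the set of pairs with both endpoints in $T$, and let $\xi_U:=(\xi_e)_{e\in U}$.
Then
\begin{equation}\label{eq:block}
\big|\dE[\rho(\cA,\cB)\mid\xi_U]\big|\le\frac{\ee^q\,(32/p)^{|T|}}{m^2}.
\end{equation}
\end{lemma}

The lemmas are proved in Appendices~\ref{app:overlap} and~\ref{app:block}.
The bound~\eqref{eq:block} holds whatever the revealed values are, so planted edges need no separate analysis.

\section{Characterization of Node Weight}\label{sec:results}

We now state the moment theorem and the linear approximation behind it. The bias and the ranking of nodes can be read off the same approximation.

\subsection{Evaluation of Moments}

Let $Z(i):=\sqrt n\,(W(i)-\dE[W(i)])$.
Let $P^2_\ell$ be the set of partitions of $\{1,\dots,\ell\}$ into pairs, which is empty for odd $\ell$.

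\begin{theorem}[Joint Moments of the Weights]\label{thm:moment}
Assume~\eqref{eq:regime} and fix $\ell\ge1$.
Uniformly over $i_1,\dots,i_\ell\in V$, planted or not and with repetitions allowed,
\begin{equation}\label{eq:wick}
\dE\Big[\prod_{j=1}^\ell Z(i_j)\Big]
=\sum_{\mu\in P^2_\ell}\prod_{\{j,j'\}\in\mu}C_{i_j,i_{j'}}+O(n^{-1/2}),
\end{equation}
where
\begin{equation}\label{eq:cov}
C_{i,i'}:=4q\,\ee^{2q}\Big[\II_{i=i'}+\frac{m^2}n\Big].
\end{equation}
\end{theorem}

With $o(1)$ in place of $O(n^{-1/2})$, this is~\cite[Theorem~3]{cmt}.
To state the approximation from which it follows, put
\begin{equation}
\theta:=\frac{m-1}{n-1},\qquad w_i(u):=\theta+(1-\theta)\II_{u=i}.
\end{equation}
Thus $w_i(u)=\dP(u\in\cA)$ for a random block rooted at $i$.

\begin{proposition}[Linearization]\label{prop:linear}
For $i\in V$,
\begin{equation}\label{eq:linear}
W(i)=\alpha+\frac\gamma n\sum_{(u,v)\in V\times V'}w_i(u)\,\eta_{uv}+R(i),
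\end{equation}
where $\|R(i)\|_r=O(1/n)$ for every fixed $r\ge1$.
\end{proposition}

Appendix~\ref{app:theorem} proves both statements in full.

\begin{proofsketch}
The error $R(i)$ is the average of $\rho$ over a random block, so its $r$-th moment involves $r$ independent blocks.
Once the edges among their shared nodes are revealed, the $r$ remainders are independent.
Lemma~\ref{lem:block} gives a factor $m^{-2}$ for each of them, at a cost exponential in the number of shared nodes, and Lemma~\ref{lem:overlap} absorbs that cost.
What is left of $Z(i)$ is a sum of independent variables, whose cumulants of order three and higher are $O(n^{-1/2})$.
\end{proofsketch}

\begin{corollary}[Gaussian Limit]
Fix $\ell$ and suppose that $m^2/n\to\lambda$.
For distinct $i_1,\dots,i_\ell\in V$, the vector $(Z(i_j))_{j\le\ell}$ converges in law to the centered Gaussian vector with covariances $4q\ee^{2q}(\II_{j=j'}+\lambda)$.
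\end{corollary}
\begin{proof}
By~\eqref{eq:wick} and Wick's formula, all joint moments converge to those of this Gaussian law, which is determined by its moments.
\end{proof}

\subsection{Evaluation of Bias}

\begin{proposition}\label{prop:bias}
For every $i\in V$, $\dE[W(i)]=\ee^q+O(n^{-1/2})$.
For $i\in\cA_0$ and $i'\in V\setminus\cA_0$,
\begin{equation}\label{eq:bias}
\dE[W(i)]-\dE[W(i')]=2q\,\ee^q\,\frac Kn+O(1/n).
\end{equation}
\end{proposition}
\begin{proof}
Only planted pairs contribute to the mean of the sum in~\eqref{eq:linear}, so
\[
\dE[W(i)]=\alpha+\frac{\gamma qK}n\big(\theta K+(1-\theta)\II_{i\in\cA_0}\big)+O(1/n).
\]
Now use Lemma~\ref{lem:block}(a), $\theta=O(n^{-1/2})$, and $K=O(\sqrt n)$.
\end{proof}

The first term of~\eqref{eq:bias} dominates as soon as $K\to\infty$.

\subsection{Consequences for Planted Biclique Detection}

When $K=o(\sqrt n)$, the bias~\eqref{eq:bias} is of smaller order than the standard deviation $\Theta(n^{-1/2})$ of a weight.
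This is the obstacle to detection identified in~\cite{cmt}, where the same obstacle is noted for the degree $D(i):=\sum_v\xi_{iv}$.
Proposition~\ref{prop:linear} explains why the two statistics behave alike.

\begin{corollary}[Weights Follow Degrees]\label{cor:rank}
Fix $\delta>0$.
With probability $1-o(1)$, all $i,i'\in V$ with $D(i)\ge D(i')+n^\delta$ satisfy $W(i)>W(i')$.
\end{corollary}
\begin{proof}
By~\eqref{eq:linear}, $W(i)-W(i')$ equals
\[
\frac{\gamma(1-\theta)}{pn}\big(D(i)-D(i')\big)+R(i)-R(i'),
\]
and the first term is $\Omega(n^{\delta-1})$.
Markov's inequality and a union bound give
$\dP(\max_i|R(i)|>n^{\delta/2-1})=O(n^{1-r\delta/2})$.
Take $r>2/\delta$.
\end{proof}

Two degrees typically differ by order $\sqrt n$, so for small $\delta$ the corollary fixes the order of almost all pairs of nodes.

\section{Discussion}\label{sec:discussion}

\paragraph{Origin of the Covariance.}
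Each part of~\eqref{eq:cov} is visible in~\eqref{eq:linear}.
The factor $q$ is the variance of one edge variable, and $4\ee^{2q}$ is the limit of $\gamma^2$.
The term $\II_{i=i'}$ comes from the degree of the node.
The term $m^2/n$ comes from the total number of edges, which shifts all weights equally.

\paragraph{Why the Proof Is Shorter.}
A direct evaluation of~\eqref{eq:wick} has to find the exact asymptotics of configurations in which every block shares one edge, under the bias $p^{-F}$.
That is the purpose of the distributional approximations in~\cite{cmt}.
Here those configurations belong to the linear term, where independence handles them.
For everything else a crude upper bound suffices.

\paragraph{Beyond Node Weights.}
The results concern single-node frequencies with $m=\Theta(\sqrt n)$.
They do not exclude tests based on joint frequencies of several nodes, or on the small remainder $R(i)$ itself.
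For a different quantum measurement, weak Schur sampling, Havlicek, Docter, and Khot~\cite{havlicek} also found a reduction to a simple classical statistic, the edge count.

\section{Conclusion}\label{sec:conclusion}

Up to an error of $O(1/n)$ in every fixed $L^r$ norm, a GBS node weight is an affine function of a degree and the edge count.
The joint moment theorem and the bias formula of~\cite{cmt} both follow from this one estimate, with quantitative error terms.

\appendix

\section{Proof of Lemma~\ref{lem:overlap}}\label{app:overlap}

\begin{proof}
Write $X_j:=\cA_j\cup\cB_j$.
For $j\ge1$, a fixed set $S$ of nodes with $i\notin S$ lies in $X_j$ with probability at most $(m/n)^{|S|}$.
Hence, for any fixed set $Q$ of nodes,
\begin{align*}
\dE\big[z^{|X_j\cap Q|}\big]
&\le z\sum_{S\subseteq Q\setminus\{i\}}(z-1)^{|S|}\,\dP(S\subseteq X_j)\\
&\le z\,\ee^{zm|Q|/n}.
\end{align*}
Let $Q_j:=X_0\cup\dots\cup X_{j-1}$.
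Then $|Q_j|\le2(K+rm)$ and $|T|\le\sum_{j=1}^r|X_j\cap Q_j|$.
Integrating out $X_r,\dots,X_1$ in this order gives
\[
\dE\big[z^{|T|}\big]\le\big(z\,\ee^{2zm(K+rm)/n}\big)^r,
\]
which is $O(1)$ by~\eqref{eq:regime}.
\end{proof}

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

\begin{proof}
(a) The bijections $\sigma$ and $\tau$ agree on $k$ given nodes with probability $(m-k)!/m!$.
So $\dE\binom Fk=1/k!$ for $k\le m$, and
\[
\dE[z^F]=\sum_{k=0}^m\frac{(z-1)^k}{k!}.
\]
Taking $z=1/p$ gives $\ee^q-O(1/m)\le\alpha\le\ee^q$.
Taking $z=2/p$ and using $F\le2^F$ gives $0\le\langle F\rangle\le\ee^{2/p}$.
Therefore $\gamma=2\alpha-\langle F\rangle/m$ satisfies $2\ee^q-O(1/m)\le\gamma\le2\ee^q$.

(b) We first show that distinct pairs $e,f$ of the block satisfy
\begin{equation}\label{eq:two}
\langle\II_{e,f\in H}\rangle\le 8\ee^q/m^2 .
\end{equation}
The average $\langle\cdot\rangle$ is invariant under permutations of $\cA$ and of $\cB$.
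Under the permutations fixing $e=(u,v)$, the orbit $\cO$ of $f$ is one of
\begin{gather*}
\{u\}\times(\cB\setminus\{v\}),\qquad(\cA\setminus\{u\})\times\{v\},\\
(\cA\setminus\{u\})\times(\cB\setminus\{v\}).
\end{gather*}
Since $H$ has maximum degree at most $2$, it contains at most a fraction $2/(m-1)$ of each of these sets.
Averaging over $f\in\cO$ yields
\[
\langle\II_{e,f\in H}\rangle
=\Big\langle\II_{e\in H}\frac{|H\cap\cO|}{|\cO|}\Big\rangle
\le\frac2{m-1}\cdot\frac\gamma m ,
\]
and~\eqref{eq:two} follows from $\gamma\le2\ee^q$ and $m-1\ge m/2$.

Now let $t:=|T|$.
A pair of the block outside $U$ is not planted, so its $\eta_e$ is centered and independent of all the others.
Conditioning~\eqref{eq:rho} on $\xi_U$ thus removes every term with $S\not\subseteq U$:
\[
\dE[\rho(\cA,\cB)\mid\xi_U]
=\Big\langle\sum_{S\subseteq H\cap U,\ |S|\ge2}\ \prod_{e\in S}\eta_e\Big\rangle .
\]
The sum is empty unless $|H\cap U|\ge2$.
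The degree bound gives $|H\cap U|\le t$, so the sum has at most $2^t$ terms, each at most $p^{-t}$ in absolute value.
Also $|U|\le t^2/4$, so $U$ has at most $t^4/32$ two-element subsets.
A union bound and~\eqref{eq:two} give
\begin{align*}
\big|\dE[\rho(\cA,\cB)\mid\xi_U]\big|
&\le(2/p)^t\,\langle\II_{|H\cap U|\ge2}\rangle\\
&\le(2/p)^t\,t^4\,\ee^q/m^2 .
\end{align*}
Since $t^4\le16^t$, this proves~\eqref{eq:block}.
\end{proof}

\section{Proof of Proposition~\ref{prop:linear} and Theorem~\ref{thm:moment}}\label{app:theorem}

\subsection{Step 1: Bound the remainder.}

A random block rooted at $i$ contains the pair $(u,v)$ with probability $w_i(u)\,m/n$.
Averaging~\eqref{eq:split} therefore gives~\eqref{eq:linear} with $R(i)=\dE_{\cA,\cB}[\rho(\cA,\cB)]$.

It suffices to bound $\|R(i)\|_r$ for even $r$.
Take $r$ blocks and the set $T$ as in Lemma~\ref{lem:overlap}, independently of the graph, so that
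\[
\dE[R(i)^r]=\dE\Big[\prod_{j=1}^r\rho(\cA_j,\cB_j)\Big].
\]
Let $U$ be the set of pairs with both endpoints in $T$, and condition on the blocks and on $\xi_U$.
A pair outside $U$ lies in at most one block, so the $r$ factors are conditionally independent.
Every planted node of a block belongs to $T$, so Lemma~\ref{lem:block}(b) applies to each factor.
Hence, by Lemma~\ref{lem:overlap} with $z=(32/p)^r$,
\[
\dE[R(i)^r]\le\frac{\ee^{qr}}{m^{2r}}\,\dE\big[(32/p)^{r|T|}\big]=O(n^{-r}).
\]
This proves Proposition~\ref{prop:linear}.\hfill$\square$

\subsection{Step 2: Compute the moments of the linear part.}

Define
\[
L(i):=\frac\gamma{\sqrt n}\sum_{(u,v)\notin\cA_0\times\cB_0}w_i(u)\,\eta_{uv}.
\]
We use the standard properties of joint cumulants $\kappa$~\cite[Section~6.1]{jlr}.
They are multilinear, they add over independent random vectors, and
\begin{equation}\label{eq:momcum}
\dE\Big[\prod_{j=1}^\ell L(i_j)\Big]=\sum_{\pi}\prod_{J\in\pi}\kappa\big(L(i_j):j\in J\big),
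\end{equation}
where $\pi$ runs over all partitions of $\{1,\dots,\ell\}$.

Let $\kappa_k$ be the $k$-th cumulant of a non-planted $\eta_e$.
It depends only on $p$ and $k$, with $\kappa_1=0$ and $\kappa_2=q$.
Each $u\in V$ lies in $n$ or $n-K$ non-planted pairs, and $w_i(u)\ge0$.
So for any $i_1,\dots,i_k\in V$,
\begin{align}
&\kappa\big(L(i_1),\dots,L(i_k)\big)\notag\\
&\quad=\kappa_k\gamma^k n^{1-k/2}\big(1+O(K/n)\big)\sum_{u\in V}\prod_{j=1}^k w_{i_j}(u).\label{eq:cumulant}
\end{align}
The product equals $\theta^k$ for $u\notin\{i_1,\dots,i_k\}$.
For each of the remaining nodes $u$, it equals $1$ if all $i_j=u$ and is at most $\theta$ otherwise.
The sum in~\eqref{eq:cumulant} is therefore
\[
\II_{i_1=\dots=i_k}+n\theta^k+O(\theta).
\]
We have $\theta=m/n+O(1/n)$, so $n\theta^2=m^2/n+O(n^{-1/2})$.
Also $\gamma=2\ee^q+O(n^{-1/2})$ by Lemma~\ref{lem:block}(a).
Thus~\eqref{eq:cumulant} equals $0$ for $k=1$, equals $C_{i_1,i_2}+O(n^{-1/2})$ for $k=2$, and is $O(n^{-1/2})$ for $k\ge3$.
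Substituting in~\eqref{eq:momcum},
\begin{equation}\label{eq:wickL}
\dE\Big[\prod_{j=1}^\ell L(i_j)\Big]
=\sum_{\mu\in P^2_\ell}\prod_{\{j,j'\}\in\mu}C_{i_j,i_{j'}}+O(n^{-1/2}).
\end{equation}

\subsection{Step 3: Combine the two parts.}

Centering~\eqref{eq:linear} gives $Z(i)-L(i)=\sqrt n\,(R(i)-\dE[R(i)])$.
By Step~1, $\|Z(i)-L(i)\|_\ell=O(n^{-1/2})$.
By~\eqref{eq:wickL} with $2\ell$ equal indices, $\|L(i)\|_\ell=O(1)$, and so $\|Z(i)\|_\ell=O(1)$ as well.
Replace $L(i_j)$ by $Z(i_j)$ in~\eqref{eq:wickL}, one factor at a time.
By H\"older's inequality, each of the $\ell$ replacements changes the expectation by $O(n^{-1/2})$.
This proves~\eqref{eq:wick}, and with it Theorem~\ref{thm:moment}.\hfill$\square$

\end{document}
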